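# A SHORT PROOF OF THE YOU–XU CONVERGENCE THEOREM FOR A SOLVABLE EQUATION WITH A BOUNDED STRONGLY MONOTONE OPERATOR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space and $A:H\to H$ is strongly monotone with modulus $\alpha>0$, that is,

$$(Ax-Ay,\ x-y)\geqslant\alpha\|x-y\|^2,\qquad x,y\in H.$$

For a given $b\in H$, the equation

$$Ax=b \tag{1.1}$$

is to be solved by the explicit iteration

$$x_{n+1}=x_n+t_n(b-Ax_n),\qquad n=0,1,2,\dots \tag{1.2}$$

For $A=I+B$ with $B$ monotone, R. E. Bruck [1] obtained local convergence with steps of the special form $1/(n+\sigma)$, and J. C. Dunn [2] treated steps that depend on the history of the process. You Zhao-yong and Xu Zong-ben [3, Theorem 1] proved convergence from every initial point when (1.1) is solvable and $A$ is bounded on bounded sets. They assume no continuity, and their steps are fixed in advance by rescaling a sequence that is square summable but not summable. Later, Xu and Roach [4] and Morales and Chidume [5] studied accretive operators in uniformly smooth Banach spaces, under their own conditions on the steps.

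The proof in [3] has two stages. An induction first confines the iterates to a ball. The error recursion is then unrolled into a sum of products, which is split and estimated by an $\varepsilon$-argument. The shortest alternative known to us keeps the first stage and replaces the second by a lemma on numerical sequences, such as [7, Lemma 3.1] or [8, Lemma 3.4] (see the survey [9]). That lemma then needs a proof of its own.

Here we prove the theorem, with its original constants, in one stage and with no auxiliary lemma. We add to the squared error the tail of the series of squared parameters. This device is classical: it underlies the theorem of Robbins and Siegmund [6] and the theory of quasi-Fejér sequences [7]. The simplification lies in using it *before* the iterates are known to be bounded, so that one decreasing sequence gives both confinement and convergence. Section 2 contains the proof, and Section 3 records its consequence for finite element equations.

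## 2. Global Convergence Theorem

We keep the terminology and notation of [3].

**Definition.** *The operator $A$ is upper controlled by $g:H\to[0,\infty)$ if $g$ is bounded on bounded sets and $\|Ax\|\leqslant g(x)$ for all $x\in H$.*

For $\delta>0$ put

$$R(x)=\frac{\|b-Ax\|}{\alpha},\qquad M(x)=\sup\bigl\{g(y):\ \|y\|\leqslant (R(x)+\delta)^{1/2}+R(0)\bigr\}.$$

The number $M(x)$ is finite by the definition, and positive because $A$ is injective.

**Theorem 1** (You and Xu). *Let the strongly monotone operator $A$ be upper controlled by $g$, and let (1.1) have a solution $x^\ast$. Given any $x_0\in H$, take positive numbers $\bar t_0,\bar t_1,\dots$ such that*

1) $\bar t_0^{\,2}\geqslant R(x_0)(R(x_0)-1)$,

2) $\sum_{n\geqslant0}\bar t_n=\infty$ *and* $\delta:=\sum_{n\geqslant0}\bar t_n^{\,2}<\infty$,

*and put*

$$t_n=\min\Bigl\{1,\ \frac1{2\alpha},\ \frac{\bar t_n}{2M(x_0)}\Bigr\}.$$

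*Then $x^\ast$ is the only solution of (1.1), and the iterates (1.2) converge to it in norm.*

*Proof.* Expanding the square and using strong monotonicity with $b=Ax^\ast$, we have for all $x\in H$ and $t\geqslant0$

$$\|x+t(b-Ax)-x^\ast\|^2\leqslant(1-2\alpha t)\|x-x^\ast\|^2+t^2\|b-Ax\|^2. \tag{2.1}$$

The left side is nonnegative, so $t=1/\alpha$ gives $\|x-x^\ast\|\leqslant R(x)$. Hence the solution is unique and $\|x^\ast\|\leqslant R(0)$. Since $1-2\alpha t_0\geqslant0$, the same bound, (2.1) and condition 1) give

$$\|x_1-x^\ast\|^2\leqslant(1-\alpha t_0)^2R(x_0)^2\leqslant R(x_0)+\bar t_0^{\,2}. \tag{2.2}$$

Define

$$V_n=\|x_n-x^\ast\|^2+\sum_{k\geqslant n}\bar t_k^{\,2},$$

so that $V_1\leqslant R(x_0)+\delta$ by (2.2). Whenever $V_n\leqslant R(x_0)+\delta$, both $x_n$ and $x^\ast$ lie in the ball defining $M(x_0)$. Then $t_n\|Ax^\ast-Ax_n\|\leqslant2M(x_0)t_n\leqslant\bar t_n$, and (2.1) yields

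$$V_{n+1}\leqslant V_n-2\alpha t_n\|x_n-x^\ast\|^2. \tag{2.3}$$

In particular $V_{n+1}\leqslant V_n$, so by induction (2.3) holds for all $n\geqslant1$.

Thus $V_n$ decreases to a limit $L\geqslant0$, and $\|x_n-x^\ast\|^2\to L$ because the tails tend to zero. Summing (2.3) shows that $\sum t_n\|x_n-x^\ast\|^2<\infty$. But $\sum t_n=\infty$, since $\bar t_n\to0$ forces $t_n=\bar t_n/(2M(x_0))$ for large $n$. Therefore $L=0$. ∎

**Remark 1.** Theorem 1 of [3] is printed with equality in condition 1), while Theorem 3 there has the inequality. Both also require $\bar t_n<1$ for $n\geqslant1$, which we have not used. The statement above therefore covers both forms of the hypothesis.

**Remark 2.** Inequality (2.1) is the usual one-step estimate, and it and the bound $\|x-x^\ast\|\leqslant R(x)$ both appear in [3]. The estimate (2.2) does not, and it closes a small gap. The induction hypothesis (2.5) of [3] reads $\|x_0-x^\ast\|^2\leqslant R(x_0)$ at $n=0$. This fails for $H=\mathbb R$, $A=I$, $\alpha=1$, $b=0$ and $x_0=3/2$. Starting at $n=1$ avoids the difficulty without changing any constant.

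The decrease of $V_n$ also gives an error bound that involves only the data.

**Corollary.** *Under the hypotheses of Theorem 1, let $\sigma_k=\sum_{j\geqslant k}\bar t_j^{\,2}$. Then for every $n\geqslant1$*

$$\|x_n-x^\ast\|^2\leqslant\frac{R(x_0)+\delta+2\alpha\sum_{k=1}^{n-1}t_k\sigma_k}{1+2\alpha\sum_{k=1}^{n-1}t_k}.$$

*Proof.* For $1\leqslant k<n$ we have $\|x_k-x^\ast\|^2=V_k-\sigma_k\geqslant V_n-\sigma_k$. Summing (2.3) over these $k$ gives

$$V_n\leqslant R(x_0)+\delta-2\alpha\sum_{k=1}^{n-1}t_k(V_n-\sigma_k).$$

Solve for $V_n$ and use $\|x_n-x^\ast\|^2\leqslant V_n$. ∎

## 3. Application

The passage from Theorem 1 to finite element equations is due to You and Xu [3, Section 3]. We give it in abstract form.

Let $S_h$ be a finite element space with norm $\|\cdot\|_m$ and basis $\phi_1,\dots,\phi_d$. Let $B(u,v)$ be a real form on $S_h\times S_h$, linear in $v$. Assume that:

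i) $|B(u,v)|\leqslant p(u)\|v\|_m$ for all $u,v\in S_h$, where $p:S_h\to[0,\infty)$ is continuous;

ii) $B(u,u-v)-B(v,u-v)\geqslant\gamma\|u-v\|_m^2$ for all $u,v\in S_h$, where $\gamma>0$;

iii) some $u_h\in S_h$ satisfies $B(u_h,v)=0$ for all $v\in S_h$.

For the elliptic problems of order $2m$ in [3], property ii) is assumed, while i) and iii) are quoted from Ciarlet, Schultz and Varga [10]. Here all three are hypotheses.

For $a\in\mathbb R^d$, with Euclidean norm $|a|$, write $u_a=\sum_i a_i\phi_i$. Fix $c>0$ such that $\|u_a\|_m\geqslant c|a|$ for all $a$, and put

$$F(a)=\bigl(B(u_a,\phi_i)\bigr)_{i=1}^d,\qquad g(a)=p(u_a)\Bigl(\sum_{i=1}^d\|\phi_i\|_m^2\Bigr)^{1/2}.$$

**Theorem 2.** *Assume i)–iii). For any $a^{(0)}\in\mathbb R^d$, choose $t_n$ as in Theorem 1 with $A=F$, $b=0$, $\alpha=\gamma c^2$, $x_0=a^{(0)}$ and the above $g$. Then the iterates*

$$a^{(n+1)}=a^{(n)}-t_nF(a^{(n)})$$

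*satisfy $u_{a^{(n)}}\to u_h$.*

*Proof.* By linearity in the second argument and ii),

$$(F(a)-F(a'),\ a-a')=B(u_a,u_a-u_{a'})-B(u_{a'},u_a-u_{a'})\geqslant\gamma c^2|a-a'|^2.$$

By i), $|F(a)|\leqslant g(a)$, and $g$ is bounded on bounded sets because it is continuous on $\mathbb R^d$. By iii), the coefficient vector of $u_h$ is a zero of $F$. Theorem 1 shows that $a^{(n)}$ converges to this vector. ∎
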